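\documentclass[a4paper,10pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\bf Generic Linear Convergence of the Forward-Backward Sweep Method for a Class of Memory-Limited Partially Observable Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

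\begin{document}
\maketitle

\begin{abstract}
In memory-limited partially observable stochastic control (ML-POSC), a diffusion is steered on the basis of a noisy finite-dimensional memory. Tottori and Kobayashi proposed to solve the associated Hamilton-Jacobi-Bellman (HJB) and Fokker-Planck (FP) equations by the forward-backward sweep method (FBSM), and showed that a sweep never increases the objective function. We study the convergence of the iterates themselves, in continuous time. We assume nondegenerate additive noise, a Gaussian-type initial law, a drift that is linear up to a bounded control-affine term, a compact convex control set, a Lipschitz terminal cost, and a bounded running cost that is Lipschitz and strongly convex in the control. We add to the cost a term linear in the control, with a coefficient in the unit ball of a sufficiently large finite-dimensional space. For almost every coefficient, the HJB-FP system has finitely many solutions, and FBSM converges to one of them at a linear rate from every initial control. The horizon is arbitrary, and no convexity in the state is needed. The perturbation cannot be dropped: we construct a smooth problem whose iterates do not converge. In the linear-quadratic-Gaussian problem with a nondegenerate initial law and noise in every controlled direction, the iterates converge without any perturbation.
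\end{abstract}

\section{Introduction}
A small device or a living cell sees its environment through noisy sensors and can store little of what it has seen. Memory-limited partially observable stochastic control (ML-POSC) \cite{TK1} models this situation by letting the control depend only on a finite-dimensional memory. Its optimality condition couples a backward Hamilton-Jacobi-Bellman (HJB) equation to a forward Fokker-Planck (FP) equation through the conditional law of the state given the memory. The problem is nonconvex in general, and this system may have many solutions.

Tottori and Kobayashi \cite{TK2} interpreted the system as Pontryagin's minimum principle and applied the forward-backward sweep method (FBSM) to it. They showed that the objective function is non-increasing along FBSM \cite[Theorem 2]{TK2}, and that the minimum principle holds if a sweep leaves the objective function exactly unchanged \cite[Theorem 3]{TK2}. From this they concluded that FBSM converges to a local minimum. However, the two theorems give only the convergence of the objective values. They do not show that the controls converge, and they give no rate.

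We first settle these questions for a class of nondegenerate diffusions on the whole space with bounded drift control and a cost that is strongly convex in the control (Assumption~\ref{as:main}). We perturb the running cost by $c(t,z)\cdot u$, where $c$ lies in the unit ball of a sufficiently large finite-dimensional space. For almost every $c$, continuous-time FBSM converges at a linear rate from every initial control. Moreover, all but $O(\log(1/\ve))$ iterates are within $\ve$ of a solution, uniformly in the initial control (Theorem~\ref{th:main}). Long horizons, discontinuous coefficients and active control constraints are allowed.

We then ask whether the perturbation is needed. In the linear-quadratic-Gaussian (LQG) problem it is not needed for convergence, provided that the initial law is nondegenerate and the noise acts in every controlled direction (Theorem~\ref{th:lqg}). Under Assumption~\ref{as:main} it is needed: there is a smooth problem on which FBSM does not converge. Even when the limit exists, it need not be a local minimum (Theorem~\ref{th:counter}).

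FBSM belongs to the family of monotonic schemes that goes back to Krotov \cite{Kr}. Such schemes were applied to the FP equation in \cite{CS}, and their well-posedness and monotonicity were studied in a general setting in \cite{ST}. The closest convergence theorem is due to Baudouin and Salomon \cite{BS}, who treat a Schr\"odinger equation by a {\L}ojasiewicz inequality. Our proof for the LQG problem follows their strategy. It rests on analyticity, which is not available under Assumption~\ref{as:main}. For finite state, observation and action sets, van Zuijlen and Antunes \cite{ZA} show that the sweeps terminate. Linear rates are known for other algorithms under complete observation \cite{KSS} and for convex potential mean field games \cite{LP}. In nonconvex potential games, learning schemes converge locally near solutions that are assumed to be nondegenerate \cite{BC,TS}. We know of no earlier theorem on the convergence of the iterates of FBSM in continuous-time ML-POSC.

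The proof of Theorem~\ref{th:main} uses two classical ideas: generic finiteness through a theorem of Sard type \cite{Sm,FT}, and linear convergence through an error bound \cite{LT}. Generic linear perturbations are also a standard device in finite-dimensional optimization \cite{DIL}. The Sard-Smale theorem does not apply directly here. The control update is not differentiable, and the natural norms are weighted by densities that change from sweep to sweep and are not comparable at infinity. We show that the underlying integral operator can be approximated by finite-rank operators in all these norms simultaneously. This reduces the question to countably many Lipschitz maps between Euclidean spaces.

Section~\ref{s:model} states the problem, and Section~\ref{s:pmp} recalls the minimum principle. Section~\ref{s:fbsm} contains the main theorem. Section~\ref{s:lqg} treats the LQG problem, and Section~\ref{s:counter} gives the counterexamples. Section~\ref{s:disc} discusses the scope of the results. The estimates for the HJB-FP equations are collected in \ref{a:est}, and the proofs of the statements of the main text in \ref{a:proof}.

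\section{Memory-Limited Partially Observable Stochastic Control}\label{s:model}
In this section, we fix the class of problems and the norms. We use the extended-state formulation of \cite{TK1,TK2}.

\subsection{Problem Formulation}
The extended state $s_t=(x_t,z_t)\in\R^{d_x}\times\R^{d_z}$ consists of the state $x_t$ and the memory $z_t$. On $[0,T]$ it obeys
\begin{equation}\label{e:sde}
ds_t=\big(A(t)s_t+b_0(t,s_t)+B(t,s_t)u_t\big)dt+\sigma(t)d\omega_t,\qquad u_t=u(t,z_t),
\end{equation}
where $\omega$ is a standard Wiener process. The control function $u$ belongs to the set $\cU$ of Borel maps $[0,T]\times\R^{d_z}\to U\subset\R^{d_u}$. Functions that agree almost everywhere are identified. For a Borel function $c:[0,T]\times\R^{d_z}\to\R^{d_u}$ with $\|c\|_\infty\le1$, which we call a \emph{perturbation}, the objective function is
\begin{equation}
J_c[u]:=\E\Big[\int_0^T\big(f(t,s_t,u_t)+c(t,z_t)\cdot u_t\big)dt+g(s_T)\Big].
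\end{equation}
The original problem is $c=0$, and $|J_c-J_0|\le T\|c\|_\infty\max_{a\in U}|a|$.

\begin{assu}\label{as:main}
\begin{enumerate}
\item[(a)] $A$, $b_0$, $B$, $\sigma$ are bounded and Borel, and $\sigma\sigma^\top$ is uniformly positive definite.
\item[(b)] The law of $s_0$ is $h_0\gamma_0$, where $\gamma_0$ is a possibly degenerate Gaussian law, and $h_0$ and $1/h_0$ belong to $L^q(\gamma_0)$ for every $q<\infty$.
\item[(c)] $U$ is nonempty, compact and convex. The function $f(t,s,a)$ is bounded and Borel, and it is Lipschitz in $a\in U$ uniformly in $(t,s)$. For some $\alpha>0$, $f(t,s,a)-\frac\alpha2|a|^2$ is convex in $a$. The function $g$ is Lipschitz.
\end{enumerate}
\end{assu}

Condition (b) includes Gaussian and deterministic initial conditions. The obstacle problem of \cite[Section VI-B]{TK2} satisfies Assumption~\ref{as:main} once the control is restricted to a compact interval and the quadratic terminal cost is made Lipschitz outside a bounded set.

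\subsection{Norms}
By Girsanov's theorem, \eqref{e:sde} has a unique weak solution. It is Markov and has an almost everywhere positive density $p^u(t,s)$ for $t>0$. We write $\E_u[\,\cdot\,|z]$ for the expectation with respect to the conditional density $p^u_t(x|z)$.

The \emph{reference process} is the Gaussian process $ds_t=A(t)s_tdt+\sigma(t)d\omega_t$ with $s_0\sim\gamma_0$. Let $\gamma(t,s)$ be its density. We also regard $\gamma$ and $p^u$ as measures in $(t,s)$, write $L^q:=L^q(\gamma)$, and put
\begin{equation}
\|v\|^2:=\int|v|^2d\gamma,\qquad \|v\|_u^2:=\int|v|^2dp^u .
\end{equation}
The topology on $\cU$ is that of $\|\cdot\|$.

\section{Pontryagin's Minimum Principle}\label{s:pmp}
In this section, we recall the optimality condition of \cite{TK2} in a form that allows measurable coefficients.

\subsection{Hamiltonian}
Let $\mathcal L_u$ be the generator of \eqref{e:sde}. The density $p^u$ solves the FP equation $\partial_tp=\mathcal L_u^\dagger p$. Let $w^u_c$ be the mild solution of the HJB equation
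\begin{equation}
-\partial_tw=f(t,s,u)+c\cdot u+\mathcal L_uw,\qquad w(T,\cdot)=g.
\end{equation}
Its gradient $\zeta^u_c:=\nabla_sw^u_c$ is bounded; see \ref{a:int}. The part of the Hamiltonian that involves the control value $a$ is
\begin{equation}
H_c(a,\zeta):=f(t,s,a)+c(t,z)\cdot a+\zeta\cdot B(t,s)a .
\end{equation}
The next identity is \cite[Lemma 1]{TK2}, which we justify under the present hypotheses.

\begin{lemm}\label{l:diff}
Under Assumption~\ref{as:main}, for all $u,v\in\cU$,
\begin{equation}\label{e:diff}
J_c[u]-J_c[v]=\int\big(H_c(u,\zeta^v_c)-H_c(v,\zeta^v_c)\big)dp^u .
\end{equation}
\end{lemm}
\begin{proof}
See \ref{p:diff}.
\end{proof}

\subsection{Extremals}
For $u,v\in\cU$, define $\Gamma_c(u,v)\in\cU$ by
\begin{equation}
\Gamma_c(u,v)(t,z):=\argmin_{a\in U}\E_u\big[H_c(a,\zeta^v_c)\,\big|\,z\big].
\end{equation}
The minimizer is unique by strong convexity, and it is measurable in $(t,z)$. The first argument enters through the FP equation and the second through the HJB equation. We call $u$ an \emph{extremal} if $u=\Gamma_c(u,u)$. This is the minimum principle of \cite[Theorem 1]{TK2}; it says that $(p^u,w^u_c)$ solves the coupled HJB-FP system. The set of extremals is denoted by $\cE_c$.

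\section{Forward-Backward Sweep Method}\label{s:fbsm}
In this section, we show that FBSM is well defined in continuous time and state the main theorem.

\subsection{Forward-Backward Sweep Method}
Starting from $u^0\in\cU$, the continuous-time form of \cite[Algorithm 1]{TK2} is
\begin{equation}\label{e:fbsm}
u^{k+1}=\begin{cases}\Gamma_c(u^k,u^{k+1}),&k\text{ even (backward step)},\\ \Gamma_c(u^{k+1},u^k),&k\text{ odd (forward step)}.\end{cases}
\end{equation}
Each step is a nonlinear, nonlocal parabolic equation. No damping or regularization is used. The following facts hold for every perturbation, including $c=0$.

\begin{prop}\label{p:basic}
Under Assumption~\ref{as:main}, each step of \eqref{e:fbsm} has exactly one solution. If $l$ is the even one of $k$ and $k+1$, then
\begin{equation}\label{e:descent}
J_c[u^k]-J_c[u^{k+1}]\ge\frac\alpha2\|u^{k+1}-u^k\|^2_{u^l}.
\end{equation}
The sequence $(u^k)$ is relatively compact, $\|u^{k+1}-u^k\|\to0$, and every limit point is an extremal. The function $J_c$ attains its minimum on $\cU$, and every minimizer is an extremal.
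\end{prop}
\begin{proof}
See \ref{p:prop}.
\end{proof}

\subsection{Convergence}
Fix finite-dimensional spaces $V_1\subset V_2\subset\cdots$ of bounded $\R^{d_u}$-valued functions of $(t,z)$, whose union is dense among such functions in $L^4$. For example, $V_n$ may consist of the step functions on a dyadic grid of level $n$ in $[0,T]\times[-n,n]^{d_z}$. Put $V_n^1:=\{c\in V_n:\|c\|_\infty\le1\}$. ``Almost every'' refers to Lebesgue measure on $V_n$.

The central step is the following global error bound. It says that the length of a forward step controls the distance to an extremal.

\begin{lemm}\label{l:eb}
Under Assumption~\ref{as:main}, there is $n_0$ such that the following holds for every $n\ge n_0$ and almost every $c\in V_n^1$. The set $\cE_c$ is finite. There is $K<\infty$ such that, whenever $u,v\in\cU$ and $u=\Gamma_c(u,v)$, some $u^*\in\cE_c$ satisfies
\begin{equation}\label{e:eb}
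\|u-u^*\|_u\le K\|u-v\|_u,\qquad |J_c[u]-J_c[u^*]|\le K\|u-v\|_u^2 .
\end{equation}
\end{lemm}
\begin{proof}
See \ref{p:eb}.
\end{proof}

\begin{theo}\label{th:main}
Under Assumption~\ref{as:main}, there is $n_0$ such that the following holds for every $n\ge n_0$ and almost every $c\in V_n^1$. The set $\cE_c$ is finite, and there are $\rho\in(0,1)$, $C_1<\infty$ and $\delta>0$, independent of $u^0$, with these properties.
\begin{enumerate}
\item[(a)] For every $u^0\in\cU$, FBSM converges to an extremal $u^*$. For some $C_0$ depending on $u^0$ and all $k$,
\begin{equation}\label{e:rate}
J_c[u^k]-J_c[u^*]+\|u^k-u^*\|_{u^*}+\big\|p^{u^k}/p^{u^*}-1\big\|_{u^*}+\big\|\zeta_c^{u^k}-\zeta_c^{u^*}\big\|_{u^*}\le C_0\rho^k .
\end{equation}
\item[(b)] For every $u^0\in\cU$ and $\ve\in(0,\frac12]$, at most $C_1\log(1/\ve)$ indices $k$ satisfy $\min_{v\in\cE_c}\|u^k-v\|>\ve$.
\item[(c)] If $J_c[u^0]<\min J_c+\delta$, then the limit $u^*$ is a global minimizer of $J_c$.
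\end{enumerate}
\end{theo}
\begin{proof}
See \ref{p:main}.
\end{proof}

In particular, the conclusions hold with probability one if $c$ is drawn once, before the first sweep, from the uniform distribution on an arbitrarily small ball about $0$ in $V_n$.

\section{Linear-Quadratic-Gaussian Problem}\label{s:lqg}
In this section, we treat the LQG problem. Its controls and costs are unbounded, so it is not covered by Theorem~\ref{th:main}.

\subsection{Problem Formulation}
Let $ds_t=(A(t)s_t+B(t)u_t)dt+\sigma(t)d\omega_t$ with $s_0\sim\mathcal N(\mu_0,\Sigma_0)$, and let
\[
J[u]=\E\Big[\int_0^T\big(s_t^\top Q(t)s_t+u_t^\top R(t)u_t\big)dt+s_T^\top Ps_T\Big].
\]

\begin{assu}\label{as:lqg}
The matrices $A,B,\sigma,Q,R$ are bounded Borel functions of $t$. We have $Q\succeq O$, $P\succeq O$ and $\Sigma_0\succ O$, and $R$ is uniformly positive definite. There is $\kappa>0$ with $BR^{-1}B^\top\preceq\kappa\,\sigma\sigma^\top$ for all $t$.
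\end{assu}

The last condition holds whenever $\sigma\sigma^\top$ is uniformly positive definite. The example of \cite[Section VI-A]{TK2} satisfies Assumption~\ref{as:lqg} as it stands.

Let $Z:=(O\ \ I)$, so that $z=Zs$. As in \cite[Section V]{TK2}, the controls have the form $u=-R^{-1}B^\top\Psi\mu-F(t)Z(s-\mu)$. Here $\Psi$ solves the usual Riccati equation and $\mu$ is the optimal mean; neither depends on the gain $F$. With $A_F:=A-BFZ$ and $Q_F:=Q+Z^\top F^\top RFZ$, define $\Sigma^F$ and $\Pi^F$ by
\begin{equation}\label{e:lyap}
\begin{aligned}
\dot\Sigma&=A_F\Sigma+\Sigma A_F^\top+\sigma\sigma^\top,&\Sigma(0)&=\Sigma_0,\\
-\dot\Pi&=Q_F+A_F^\top\Pi+\Pi A_F,&\Pi(T)&=P.
\end{aligned}
\end{equation}
Up to an additive constant, $J[u]$ equals $j(F):=\int_0^T\tr(Q_F\Sigma^F)dt+\tr(P\Sigma^F(T))$.

\subsection{Forward-Backward Sweep Method}
Put $\cK(\Sigma,\Pi):=R^{-1}B^\top\Pi\Sigma Z^\top(Z\Sigma Z^\top)^{-1}$. The minimum principle becomes $F=\cK(\Sigma^F,\Pi^F)$. Written with the covariance in place of the precision matrix, the continuous-time form of \cite[Algorithm 2]{TK2} is
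\begin{equation}\label{e:fbsmlqg}
F^{k+1}=\begin{cases}\cK(\Sigma^{F^k},\Pi^{F^{k+1}}),&k\text{ even},\\ \cK(\Sigma^{F^{k+1}},\Pi^{F^k}),&k\text{ odd}.\end{cases}
\end{equation}

\begin{theo}\label{th:lqg}
Under Assumption~\ref{as:lqg}, for every bounded Borel $F^0$, each step of \eqref{e:fbsmlqg} has a unique solution on the whole of $[0,T]$. There are $\beta>0$ and a gain $F^*=\cK(\Sigma^{F^*},\Pi^{F^*})$ such that
\[
\|F^k-F^*\|_\infty+\|\Sigma^{F^k}-\Sigma^{F^*}\|_\infty+\|\Pi^{F^k}-\Pi^{F^*}\|_\infty=O(k^{-\beta}).
\]
If the Hessian of $j$ at $F^*$ is invertible on $L^2(0,T)$, the rate is linear.
\end{theo}
\begin{proof}
See \ref{p:lqg}.
\end{proof}

\section{Counterexamples}\label{s:counter}
In this section, we show that ``almost every $c$'' in Theorem~\ref{th:main} cannot be replaced by ``every $c$'', and that Assumption~\ref{as:main} does not force a limit of FBSM to be a local minimum.

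Let $T=1$, $x\in\R^2$ and $z\in\R$. Let $s_0$ be standard Gaussian, and let $U$ be the closed unit disc. With independent Wiener processes $\omega,\omega'$ and $G(m):=\cos m_1+\cos m_2$, consider
\begin{equation}\label{e:ex}
dx_t=u_tdt+d\omega_t,\quad dz_t=d\omega'_t,\quad f(a)=-G(a)+\ve W(a),\quad g(s)=\mathrm e\,G(x),\quad c=0,
\end{equation}
where $\mathrm e=\exp(1)$. If $W$ is smooth and $\ve>0$ is small, then $\frac12I\preceq\nabla^2f\preceq2I$ on $U$, because $\cos1>\frac12$. Hence Assumption~\ref{as:main} holds with $\alpha=\frac12$.

Our first choice of $W$ is a spiral valley, of the kind used for gradient flows in \cite{AMA}. Let $\vartheta$ be the polar angle of $m$, let $\tau:=(|m|-\frac12)^{-1}$, and set
\begin{equation}\label{e:W}
W(m):=\exp\big(-\tau-3\sin(\tau-\vartheta)\big)\ \text{ for }|m|>\tfrac12,\qquad W(m):=0\ \text{ for }|m|\le\tfrac12.
\end{equation}
Both $W$ and $\sqrt W$ are $C^\infty$.

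\begin{theo}\label{th:counter}
For all sufficiently small $\ve>0$, problem \eqref{e:ex} has the following properties.
\begin{enumerate}
\item[(a)] If $W$ is given by \eqref{e:W}, there is a constant initial control from which FBSM does not converge. Even the mean of $x_T$ under $u^k$ has no limit.
\item[(b)] If $W(m)=-|m|^2$, FBSM started at $u^0=0$ stays there, although $0$ is not a local minimum of $J_0$.
\end{enumerate}
\end{theo}
\begin{proof}
See \ref{p:counter}.
\end{proof}

\section{Discussion}\label{s:disc}
Monotonicity alone does not make FBSM converge, even for smooth data. Under Assumption~\ref{as:main}, however, failure is confined to a null set of a finite-dimensional parameter, and outside this set the convergence is global and linear. In the LQG problem under Assumption~\ref{as:lqg}, convergence holds without exception.

Our hypotheses are narrower than the formal setting in which \cite{TK2} derives monotonicity. Theorem~\ref{th:main} does not cover controlled, state-dependent or degenerate noise, or unbounded controls. It concerns the exact continuous-time sweeps. The constants $n_0$ and $\rho$ come from compactness and are not explicit. Finally, every extremal is a fixed point of FBSM, so a theorem about all initial controls can only promise an extremal. We do not know whether a typical initial control leads to a local minimum.

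\setcounter{section}{0}
\renewcommand{\thesection}{Appendix \Roman{section}}

\section{Estimates for the HJB-FP Equations}\label{a:est}
Assumption~\ref{as:main} is in force. Unless stated otherwise, constants $C$ depend only on the data in that assumption, and not on the controls or the perturbations. Replacing $\sigma$ by $(\sigma\sigma^\top)^{1/2}$ does not change any law, so we take $\sigma$ invertible. We write $b^u:=b_0+Bu$ and $f^u_c:=f(t,s,u)+c\cdot u$.

\subsection{Integral Equations}\label{a:int}
In this appendix, $\E$ without a subscript refers to the reference process. Let $L^u_{t,t'}$ be the stochastic exponential of $\int_t^{t'}\sigma^{-1}b^u\cdot d\omega$. The integrand is bounded, so each positive or negative moment of $L^u_{t,t'}$, conditionally on the past at time $t$, is bounded by a constant. We have
\[
h^u:=p^u/\gamma=\E[h_0(s_0)L^u_{0,t}\,|\,s_t=s].
\]
The inequalities of Jensen and H\"older give
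\begin{equation}\label{e:mom}
\|h^u\|_{L^q}+\|1/h^u\|_{L^q}\le C_q\qquad(q<\infty),
\end{equation}
and therefore
\begin{equation}\label{e:norms}
\|v\|_u\le C\|v\|_{L^4},\qquad \|v\|_u^2\le C\|v\|_\infty\|v\|,\qquad \|v\|^2\le C\|v\|_\infty\|v\|_u .
\end{equation}

Let $\cP_{t,t'}$ be the transition operator of the reference process. Given $s_t=s$, the vector $s_{t'}$ is Gaussian with mean $\Phi s$ and covariance $S$, where $|\Phi|\le C$ and $S\succeq(t'-t)I/C$. Hence
\begin{equation}\label{e:grad}
\nabla\cP_{t,t'}\phi(s)=\E[\phi(s_{t'})\Upsilon\,|\,s_t=s],\qquad\Upsilon:=\Phi^\top S^{-1}(s_{t'}-\Phi s),
\end{equation}
and $\Upsilon$ is conditionally a centered Gaussian vector with covariance at most $C(t'-t)^{-1}I$. Define
\[
(\cG\phi)(t,\cdot):=\int_t^T\nabla\cP_{t,t'}\phi(t',\cdot)\,dt',\qquad \zeta^\circ(t,\cdot):=\nabla\cP_{t,T}\,g .
\]
The function $\zeta^\circ$ is bounded because $g$ is Lipschitz. By \eqref{e:grad}, $\|e^{\lambda t}\cG\phi\|_\infty\le C\lambda^{-1/2}\|e^{\lambda t}\phi\|_\infty$ for $\lambda\ge1$. The contraction principle, with $\lambda$ large, shows that
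\begin{equation}\label{e:zeta}
\zeta^u_c=\zeta^\circ+\cG(f^u_c+b^u\cdot\zeta^u_c)
\end{equation}
has a unique bounded solution, and that $\|\zeta^u_c\|_\infty\le C$. The mild solution of the HJB equation is, by definition, $w^u_c(t,\cdot)=\cP_{t,T}\,g+\int_t^T\cP_{t,t'}(f^u_c+b^u\cdot\zeta^u_c)(t',\cdot)dt'$. Its gradient is $\zeta^u_c$.

Let $p^\circ$ be the density of the linear process $ds_t=As_tdt+\sigma d\omega_t$ started from $h_0\gamma_0$. Then $p^\circ/\gamma\in L^2$, as in \eqref{e:mom}. Apply It\^o's formula to $t\mapsto\cP_{t,t'}\phi(t',\cdot)(s_t)$ along \eqref{e:sde}, take expectations, and integrate in $t'$. This gives the FP equation in the form
\begin{equation}\label{e:fp}
\int\phi\,dp^u=\int\phi\,dp^\circ+\int b^u\cdot\cG\phi\,dp^u ,
\end{equation}
first for smooth compactly supported $\phi$, and then for all bounded Borel $\phi$ by a monotone class argument.

\subsection{Uniform Finite-Rank Approximation}
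Let $\cG_u^*$ denote the adjoint of $\cG$ in $L^2(p^u)$.

\begin{lemm}\label{l:G}
\begin{enumerate}
\item[(a)] For $\lambda\ge1$ and $u\in\cU$,
\[
\|e^{\lambda t}\cG\phi\|_u\le C\lambda^{-1/2}\|e^{\lambda t}\phi\|_u,\qquad\|e^{-\lambda t}\cG_u^*\psi\|_u\le C\lambda^{-1/2}\|e^{-\lambda t}\psi\|_u .
\]
\item[(b)] For each $\ve>0$ there are finitely many bounded vector fields $a_i$ and bounded functions $e_i$, independent of $u$, such that $\cG_\ve\phi:=\sum_ia_i\int e_i\phi\,d\gamma$ satisfies $\|(\cG-\cG_\ve)\phi\|_u\le\ve\|\phi\|_u$ for all $u\in\cU$.
\item[(c)] The operator $\cG$ is compact on $L^2$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) Put $L=L^u_{t,t'}$ and write $|\phi\Upsilon|=(|\phi|L^{1/2})\,L^{-1/2}\,|\Upsilon|$ in \eqref{e:grad}. H\"older's inequality with exponents $2,4,4$ gives
\[
|\nabla\cP_{t,t'}\phi(s)|^2\le C(t'-t)^{-1}\,\E[L\,\phi(s_{t'})^2\,|\,s_t=s].
\]
The last expectation is the transition operator of \eqref{e:sde} applied to $\phi^2$. Integration against $p^u_t$ yields
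\begin{equation}\label{e:slice}
\|\nabla\cP_{t,t'}\phi\|_{L^2(p^u_t)}\le C(t'-t)^{-1/2}\|\phi\|_{L^2(p^u_{t'})}.
\end{equation}
Young's convolution inequality in time gives the first estimate. The second is its adjoint.

(b) By \eqref{e:slice}, the part of $\cG$ with $t'-t<\tau$ has norm at most $C\sqrt\tau$ on every $L^2(p^u)$. Choose $\tau$ so that this is at most $\ve/2$. With respect to $\gamma$, the remaining part has the kernel $\mathsf k=\mathsf m\,\Upsilon\,\mathbf 1_{\{t'-t\ge\tau\}}$. Here $\mathsf m$ is the density of the joint law of $(s_t,s_{t'})$ relative to the product of its marginals.

We claim that $\mathsf k\in L^q(\gamma\otimes\gamma)$ for some $q>2$. Let $t>0$ and $t'-t\ge\tau$. Separate affine changes of variables turn $s_t$ and $s_{t'}$ into standard Gaussian vectors $y$ and $y'$ with $\E[y_iy'_j]=\ell_i\delta_{ij}$ and $\ell_i\ge0$. Since $S\succeq\tau I/C$ and the covariance of $s_{t'}$ is bounded, $1-\ell_i^2\ge\tau/C$. Thus $\ell_i\le\ell$ for some $\ell\in(0,1)$ depending only on $\tau$ and the data. Using $2y_iy_i'\le y_i^2+y_i'^2$, we obtain
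\[
\mathsf m=\prod_i\frac1{\sqrt{1-\ell_i^2}}\exp\frac{2\ell_iy_iy'_i-\ell_i^2(y_i^2+y_i'^2)}{2(1-\ell_i^2)}\le C_\tau\exp\frac{\ell\,(|y|^2+|y'|^2)}{2(1+\ell)} .
\]
So $\mathsf m$ is bounded in $L^q(\gamma_t\otimes\gamma_{t'})$, uniformly in $t$ and $t'$, for every $q<1+1/\ell$. Also $|\Upsilon|\le C_\tau(|s_t|+|s_{t'}|)$ has bounded moments of all orders under $\gamma_t\otimes\gamma_{t'}$. As $1+1/\ell>2$, the claim follows.

An operator with kernel $\mathsf k'\in L^q(\gamma\otimes\gamma)$ relative to $\gamma$ has, on $L^2(p^u)$, the squared Hilbert-Schmidt norm
\[
\iint|\mathsf k'|^2\,\frac{h^u(t,s)}{h^u(t',s')}\,d\gamma\,d\gamma\le C_q\|\mathsf k'\|^2_{L^q(\gamma\otimes\gamma)} .
\]
Here we used $q>2$ and \eqref{e:mom}, so $C_q$ does not depend on $u$. Finite sums $\sum_ia_i(t,s)e_i(t',s')$ with bounded factors are dense in $L^q(\gamma\otimes\gamma)$. Approximating $\mathsf k$ by such a sum proves (b).

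(c) The same argument with $L=1$ and $h^u=1$ approximates $\cG$ by finite-rank operators on $L^2$.
\end{proof}

\subsection{Compactness and Stability}
We call a family of functions \emph{precompact} if it is relatively compact in $L^q$ for every $q<\infty$.

\begin{lemm}\label{l:comp}
The families $\{h^u\}$, $\{1/h^u\}$ and $\{\zeta^u_c\}$, indexed by all controls and perturbations, are precompact. Sums and products of precompact families are precompact. If $\{\phi\}$ is precompact, so is $\{\E_u[\phi|z]\}$, where $u$ ranges over $\cU$.
\end{lemm}

\begin{proof}
By \eqref{e:fp}, $h^u=p^\circ/\gamma+\cG^*(b^uh^u)$, where $\cG^*$ is the adjoint in $L^2$. This identity, \eqref{e:zeta} and Lemma~\ref{l:G}(c) show that $\{h^u\}$ and $\{\zeta^u_c\}$ are relatively compact in $L^2$. They are bounded in every $L^q$, so they are precompact by interpolation. Sums and products are handled by H\"older's inequality. Since $|1/h-1/h'|=|h-h'|/(hh')$, the reciprocals of a precompact family of positive functions are precompact whenever they are bounded in every $L^q$. This applies to $\{h^u\}$. Finally,
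\[
\E_u[\phi|z]=\E_\gamma[h^u\phi|z]\big/\E_\gamma[h^u|z],
\]
where $\E_\gamma[\,\cdot\,|z]$, the conditional expectation under $\gamma$ given $(t,z)$, is a contraction on each $L^q$. By Jensen's inequality, $1/\E_\gamma[h^u|z]\le\E_\gamma[1/h^u|z]$. The last assertion now follows from the preceding ones.
\end{proof}

\begin{lemm}\label{l:stab}
Let $u,u',v,v'\in\cU$, let $c,c'$ be perturbations, and put $\eta:=1-p^{u'}/p^u$. There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$,
\begin{align}
\|e^{-\lambda t}\eta\|_u&\le C\lambda^{-1/2}\|e^{-\lambda t}(u-u')\|_u,\label{e:sF}\\
\|e^{\lambda t}(\zeta^v_c-\zeta^{v'}_{c'})\|_u&\le C\lambda^{-1/2}\big\|e^{\lambda t}(|v-v'|+|c-c'|)\big\|_u,\label{e:sB}\\
|\Gamma_c(u,v)-\Gamma_c(u',v')|&\le C\,\E_u\big[\,|\eta|+|\zeta^v_c-\zeta^{v'}_c|\,\big|\,z\big].\label{e:sG}
\end{align}
The map $\Gamma_c:\cU\times\cU\to\cU$ is continuous and has relatively compact range.
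\end{lemm}

Taking $\lambda=\lambda_0$ gives \eqref{e:sF} and \eqref{e:sB} without the exponential weights. We use both forms.

\begin{proof}
By \eqref{e:mom}, $\eta\in L^2(p^u)$. Subtracting two copies of \eqref{e:fp}, and two copies of \eqref{e:zeta}, gives
\begin{equation}\label{e:rep}
\begin{aligned}
\eta&=\cG_u^*\psi,&\quad\psi&=B(u-u')+\eta\,b^{u'},\\
\zeta^v_c-\zeta^{v'}_{c'}&=\cG\phi,&|\phi|&\le C\big(|v-v'|+|c-c'|+|\zeta^v_c-\zeta^{v'}_{c'}|\big).
\end{aligned}
\end{equation}
Apply Lemma~\ref{l:G}(a), and absorb the last term of $\psi$ and of the bound on $\phi$ by taking $\lambda$ large. This proves \eqref{e:sF} and \eqref{e:sB}.

Since $(1-\eta)p^u=p^{u'}$, every bounded $\xi$ satisfies
\begin{equation}\label{e:cond}
\E_u[\xi|z]-\E_{u'}[\xi|z]=\E_u\big[\eta\,(\xi-\E_{u'}[\xi|z])\,\big|\,z\big].
\end{equation}
If $a$ and $a'$ minimize $\alpha$-strongly convex functions $\chi$ and $\chi'$ on $U$, then $\alpha|a-a'|^2\le(\chi-\chi')(a')-(\chi-\chi')(a)$. Hence
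\begin{equation}\label{e:argmin}
|a-a'|\le\alpha^{-1}\operatorname{Lip}(\chi-\chi').
\end{equation}
Apply this to the two functions minimized in $\Gamma_c(u,v)$ and $\Gamma_c(u',v')$. Use \eqref{e:cond} with $\xi=H_c(a,\zeta_c^{v'})-H_c(a',\zeta_c^{v'})$, for which $|\xi|\le C|a-a'|$. This gives \eqref{e:sG}.

Continuity follows from \eqref{e:sF}--\eqref{e:sG} and \eqref{e:norms}. By \eqref{e:mom}, $\|\eta\|_u\le C\|h^u-h^{u'}\|_{L^4}$. Thus \eqref{e:sG} and \eqref{e:norms} also give
\[
\|\Gamma_c(u,v)-\Gamma_c(u',v')\|^2\le C\big(\|h^u-h^{u'}\|_{L^4}+\|\zeta^v_c-\zeta^{v'}_c\|_{L^4}\big).
\]
By Lemma~\ref{l:comp}, every sequence in the range has a Cauchy subsequence.
\end{proof}

\subsection{Finite-Dimensional Reduction}
A \emph{triple} $(u,\theta,c)$ consists of a control, a bounded $\R^{d_u}$-valued function $\theta(t,z)$, and a perturbation, such that
\[
u(t,z)=\argmin_{a\in U}\big\{\E_u[f(t,s,a)|z]+\theta(t,z)\cdot a\big\}.
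\]
Its \emph{residual} is $r:=\theta-c-\E_u[B^\top\zeta^u_c|z]$. The triple is \emph{exact} if $r=0$. Thus $u\in\cE_c$ if and only if $(u,\theta,c)$ is an exact triple for some $\theta$. Let $\dist_u$ denote the distance in $\|\cdot\|_u$.

\begin{lemm}\label{l:red}
There are $n_0$ and $C$ with the following property. Let $n\ge n_0$ and $c,c'\in V_n^1$. Let $(u,\theta,c)$ be a triple with residual $r$, and let $(u',\theta',c')$ be an exact triple. Put $\Delta:=\|u-u'\|_u+\|c-c'\|_u$. Then
\begin{align}
\|\theta-\theta'\|_u&\le C\Delta+\|r\|_u,\label{e:r0}\\
\Delta&\le C\big(\|\theta-\theta'\|_u+\|r\|_u\big),\label{e:r1}\\
\dist_u(\theta-\theta',V_n)&\le\tfrac14\|\theta-\theta'\|_u+2\|r\|_u .\label{e:r2}
\end{align}
\end{lemm}

\begin{proof}
Put $\zeta=\zeta^u_c$, $\zeta'=\zeta^{u'}_{c'}$, $\eta=1-p^{u'}/p^u$ and $\xi=B^\top\zeta'-\E_{u'}[B^\top\zeta'|z]$. Then $|\xi|\le C$, and \eqref{e:cond} gives
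\begin{equation}\label{e:Xi}
\theta-\theta'=c-c'+r+\Xi,\qquad\Xi:=\E_u[B^\top(\zeta-\zeta')|z]+\E_u[\eta\,\xi|z].
\end{equation}
Lemma~\ref{l:stab} gives $\|\Xi\|_u\le C\Delta$, which proves \eqref{e:r0}.

By \eqref{e:cond} and \eqref{e:argmin}, $|u-u'|\le C(|\theta-\theta'|+\E_u[\,|\eta|\,|z])$. Multiply by $e^{-\lambda t}$, take $\|\cdot\|_u$, and absorb the last term by \eqref{e:sF} with a large fixed $\lambda$. This gives $\|u-u'\|_u+\|\eta\|_u\le C\|\theta-\theta'\|_u$. Then \eqref{e:Xi} and \eqref{e:sB} give
\[
\|e^{\lambda t}(c-c')\|_u\le Ce^{\lambda T}\big(\|\theta-\theta'\|_u+\|r\|_u\big)+C\lambda^{-1/2}\|e^{\lambda t}(c-c')\|_u .
\]
A second absorption proves \eqref{e:r1}. The constants so far do not depend on $n$.

Fix $\ve>0$. By \eqref{e:rep} and Lemma~\ref{l:stab}, $\zeta-\zeta'=\cG\phi$ and $\eta=\cG_u^*\psi$ with $\|\phi\|_u+\|\psi\|_u\le C\Delta$. Replace $\cG$ by the operator $\cG_\ve$ of Lemma~\ref{l:G}(b), and replace $\cG_u^*$ by the adjoint of $\cG_\ve$ in $L^2(p^u)$, which is
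\[
\psi\mapsto\sum_i\frac{e_i}{h^u}\int a_i\cdot\psi\,dp^u .
\]
This changes $\Xi$ by at most $C\ve\Delta$ in $\|\cdot\|_u$, with $C$ independent of $\ve$. The result is a linear combination of the functions
\[
\E_u[B^\top a_i|z],\qquad\E_u[e_i\xi/h^u|z].
\]
Their number depends only on $\ve$, and the coefficients are bounded by $C_\ve\Delta$. As $u,u',c'$ range over all controls and perturbations, these functions stay in a relatively compact subset of $L^4$, by Lemma~\ref{l:comp}. Hence their $L^4$-distances to $V_n$ tend to zero uniformly as $n\to\infty$. By \eqref{e:norms}, there is $n_0(\ve)$ such that $\dist_u(\Xi,V_n)\le2C\ve\Delta$ for $n\ge n_0(\ve)$. Since $c-c'\in V_n$, \eqref{e:Xi} and \eqref{e:r1} give \eqref{e:r2} when $\ve$ is small enough.
\end{proof}

\section{Proof}\label{a:proof}

\subsection{Proof of Lemma~\ref{l:diff}}\label{p:diff}
It\^o's formula for $\cP_{t,T}\,g(s_t)$ shows that the expected terminal cost under $u$ is $g^\circ+\int b^u\cdot\zeta^\circ dp^u$, where $g^\circ$ does not depend on $u$. Apply \eqref{e:fp} to $\phi=f^v_c+b^v\cdot\zeta^v_c$, for which $\cG\phi=\zeta^v_c-\zeta^\circ$. Eliminating $\int b^u\cdot\zeta^\circ dp^u$ gives
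\[
J_c[u]=g^\circ+\int\phi\,dp^\circ+\int\big(f^u_c-f^v_c+(b^u-b^v)\cdot\zeta^v_c\big)dp^u .
\]
Subtracting the same formula for $u=v$ proves \eqref{e:diff}. In particular $|J_c[u]-J_c[v]|\le C\|u-v\|_u$, so $J_c$ is bounded and continuous on $\cU$. \qed

\subsection{Proof of Proposition~\ref{p:basic}}\label{p:prop}
For fixed $u$ and large $\lambda$, \eqref{e:sB} and \eqref{e:sG} show that $v\mapsto\Gamma_c(u,v)$ is a contraction in the norm $\|e^{\lambda t}\cdot\|_u$, in which $\cU$ is complete. So the backward step has a unique solution.

For fixed $v$, the map $u\mapsto\Gamma_c(u,v)$ is continuous on the closed convex set $\cU\subset L^2$ and has relatively compact range. Schauder's theorem gives a fixed point. By \eqref{e:sF} and \eqref{e:sG}, two fixed points satisfy $\|e^{-\lambda t}(u-u')\|_u\le\frac12\|e^{-\lambda t}(u-u')\|_u$ for large $\lambda$, so they coincide. This settles the forward step.

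In the backward step, apply \eqref{e:diff} with $(u,v)=(u^k,u^{k+1})$. In the forward step, apply it with $(u,v)=(u^{k+1},u^k)$. In both cases $u=u^l$, and $u^{k+1}(t,z)$ minimizes the $\alpha$-strongly convex function $a\mapsto\E_u[H_c(a,\zeta^v_c)|z]$. This proves \eqref{e:descent}.

Since $J_c$ is bounded, \eqref{e:descent} and \eqref{e:norms} give $\|u^{k+1}-u^k\|\to0$. The iterates with $k\ge1$ lie in the range of $\Gamma_c$, so they are relatively compact. Passing to the limit in \eqref{e:fbsm} shows that each limit point is an extremal.

Finally, apply one backward step to each term of a minimizing sequence. The result is a relatively compact minimizing sequence, so the minimum is attained. By \eqref{e:descent}, a backward step does not move a minimizer, which is therefore an extremal. \qed

\subsection{Proof of Lemma~\ref{l:eb}}\label{p:eb}
Take $n_0$ from Lemma~\ref{l:red}, fix $n\ge n_0$, and let $v_1,\dots,v_N$ be a basis of $V_n$. Constants may now depend on $n$. By \eqref{e:norms}, the norms $\|\cdot\|_u$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are equivalent on $V_n$, uniformly in $u$. All perturbations in this proof belong to $V_n^1$.

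\emph{Step 1: local coordinates.} For $u\in\cU$, put $M_u\theta:=(\int\theta\cdot v_i\,dp^u)_{i=1}^N\in\R^N$. Consider two triples as in Lemma~\ref{l:red}. The orthogonal projection of $\theta-\theta'$ onto $V_n$ in $L^2(p^u)$ has norm at most $C|M_u(\theta-\theta')|$. So \eqref{e:r2} gives
\[
\|\theta-\theta'\|_u\le C\big(|M_u(\theta-\theta')|+\|r\|_u\big).
\]
For any $\bar u\in\cU$, the Cauchy-Schwarz inequality and \eqref{e:sF} give
\begin{equation}\label{e:M}
|(M_u-M_{\bar u})(\theta-\theta')|\le C\|1-p^{\bar u}/p^u\|_u\|\theta-\theta'\|_u\le C\|u-\bar u\|_u\|\theta-\theta'\|_u .
\end{equation}
Combine these two estimates with \eqref{e:norms} and \eqref{e:r1}. We find $\delta_0>0$ such that $\|u-\bar u\|<\delta_0$ implies
\begin{equation}\label{e:key}
\|u-u'\|_u+\|c-c'\|\le C\big(|M_{\bar u}(\theta-\theta')|+\|r\|_u\big).
\end{equation}

\emph{Step 2: the exceptional set.} The space $\cU$ is separable, so countably many open balls of radius $\delta_0$ cover it. Let $\mathcal B$ be one of them, with center $\bar u$, and put
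\[
Y:=\{M_{\bar u}\theta':\ (u',\theta',c')\text{ is exact},\ u'\in\mathcal B,\ c'\in V_n^1\}\subset\R^N .
\]
By \eqref{e:key} with $r=0$, the rule $\varphi(M_{\bar u}\theta'):=c'$ is well defined and Lipschitz on $Y$. Extend it, coordinate by coordinate, to a Lipschitz map $\varphi:\R^N\to V_n\cong\R^N$.

Call $y\in\overline Y$ \emph{regular} if it is a Lebesgue density point of $\overline Y$ and $\varphi$ has an invertible derivative at $y$. By the theorems of Lebesgue and Rademacher, the set $Y_0$ of non-regular points of $\overline Y$ is the union of a null set and a set on which $\det D\varphi=0$. The area formula \cite[Chapter 3]{EG} bounds the measure of $\varphi(Y_0)$ by $\int_{Y_0}|\det D\varphi|=0$. Remove these null sets $\varphi(Y_0)$, one for each ball, from $V_n^1$, and fix a remaining $c$. Constants may now depend on $c$.

\emph{Step 3: a local error bound.} Let $(u^*,\theta^*,c)$ be exact. We claim that every triple $(u,\theta,c)$ for which $\|u-u^*\|+\|r\|_u$ is small enough satisfies
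\begin{equation}\label{e:local}
\|u-u^*\|_u\le C\|r\|_u ,
\end{equation}
where the threshold and $C$ may depend on $u^*$.

Choose a ball $\mathcal B$ of the cover that contains $u^*$; it contains $u$ as well. The point $y^*:=M_{\bar u}\theta^*$ lies in $Y$, and it is regular because $\varphi(y^*)=c$. Put $y:=M_{\bar u}\theta$. By \eqref{e:r0}, \eqref{e:M} and \eqref{e:norms}, $y\to y^*$ as $\|u-u^*\|+\|r\|_u\to0$. Since $y^*$ is a density point of $\overline Y$, there is $y'\in Y$ with $|y-y'|=o(|y-y^*|)$; if $y=y^*$, take $y'=y^*$. Let $(u',\theta',c')$ be an exact triple that gives $y'$. The invertibility of $D\varphi(y^*)$, followed by \eqref{e:key}, yields
\[
|y'-y^*|\le C\|c'-c\|\le C\big(|y-y'|+\|r\|_u\big).
\]
Hence $|y-y^*|\le o(|y-y^*|)+C\|r\|_u$, and so $|y-y^*|\le C\|r\|_u$. Now \eqref{e:key}, applied with the exact triple $(u^*,\theta^*,c)$, proves \eqref{e:local}.

Taking $r=0$ shows that every extremal is isolated. The set $\cE_c$ is nonempty by Proposition~\ref{p:basic} and compact by Lemma~\ref{l:stab}. Therefore it is finite.

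\emph{Step 4: the global error bound.} If $u=\Gamma_c(u,v)$, then $\theta:=c+\E_u[B^\top\zeta^v_c|z]$ makes $(u,\theta,c)$ a triple. By \eqref{e:sB}, its residual satisfies $\|r\|_u\le C\|u-v\|_u$. Suppose that the first inequality of \eqref{e:eb} fails for every $K$. Then there are $u_i=\Gamma_c(u_i,\tilde u_i)$ with
\[
\min_{u^*\in\cE_c}\|u_i-u^*\|_{u_i}>i\,\|u_i-\tilde u_i\|_{u_i}.
\]
The left side is bounded, so $\|u_i-\tilde u_i\|_{u_i}\to0$. By Lemma~\ref{l:stab} and \eqref{e:norms}, a subsequence of $(u_i)$ converges to an extremal. This contradicts \eqref{e:local}.

\emph{Step 5: the objective function.} Let $u^*$ be given by Step 4, and put $\zeta^*=\zeta_c^{u^*}$. By Lemma~\ref{l:diff},
\[
J_c[u]-J_c[u^*]=\int\big(H_c(u,\zeta^*)-H_c(u^*,\zeta^*)\big)dp^u .
\]
If $\zeta^*$ is replaced by $\zeta^v_c$, the integral becomes nonpositive, because $u=\Gamma_c(u,v)$. By \eqref{e:sB}, this replacement changes it by at most $C\|u-u^*\|_u\|v-u^*\|_u$. If instead $p^u$ is replaced by $p^{u^*}$, the integral becomes nonnegative, because $u^*=\Gamma_c(u^*,u^*)$. By \eqref{e:sF}, this replacement changes it by at most
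\[
C\|u-u^*\|_u\|1-p^{u^*}/p^u\|_u\le C\|u-u^*\|_u^2 .
\]
By Step 4, both errors are at most $C\|u-v\|_u^2$. This proves the second inequality of \eqref{e:eb}. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{p:main}
Fix $c$ as in Lemma~\ref{l:eb}. Put $j_m:=J_c[u^{2m}]$ and $d_m:=j_{m-1}-j_m\ge0$. For $m\ge1$ we have $u^{2m}=\Gamma_c(u^{2m},u^{2m-1})$, and $\|u^{2m}-u^{2m-1}\|^2_{u^{2m}}\le2d_m/\alpha$ by \eqref{e:descent}. Lemma~\ref{l:eb} and \eqref{e:norms} give $u^*_m\in\cE_c$ and a constant $K_1$, independent of $u^0$ and $m$, such that
\begin{equation}\label{e:two}
|j_m-J_c[u^*_m]|\le K_1d_m,\qquad\|u^{2m}-u^*_m\|+\|u^{2m-1}-u^*_m\|\le K_1d_m^{1/4}.
\end{equation}

(a) We have $d_m\to0$ and $\|u^{k+1}-u^k\|\to0$, so $\|u^*_{m+1}-u^*_m\|\to0$. Since $\cE_c$ is finite, $u^*_m$ equals a fixed $u^*$ for all large $m$. Then $j_m$ decreases to $J_c[u^*]$, and the first inequality of \eqref{e:two} becomes
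\[
j_m-J_c[u^*]\le\frac{K_1}{K_1+1}\big(j_{m-1}-J_c[u^*]\big).
\]
Thus $j_m-J_c[u^*]$ and $d_m$ are $O((K_1/(K_1+1))^m)$. The second inequality of \eqref{e:two} and \eqref{e:norms} give $\|u^k-u^*\|_{u^*}=O(\rho^k)$ with $\rho:=(K_1/(K_1+1))^{1/16}$. The last two terms of \eqref{e:rate} are at most $C\|u^k-u^*\|_{u^*}$, by \eqref{e:sF} and \eqref{e:sB} in the norm $\|\cdot\|_{u^*}$.

(b) Let $\mathcal J:=\{J_c[v]:v\in\cE_c\}$ and $\ve':=(\ve/(K_1+1))^4$. By \eqref{e:two}, it suffices to count the $m$ with $d_m>\ve'$. For such $m$, every $y\in[j_m,j_{m-1}]$ satisfies $\dist(y,\mathcal J)\le(K_1+1)d_m$. Hence
\[
\int_{j_m}^{j_{m-1}}\frac{dy}{\ve'+\dist(y,\mathcal J)}\ge\frac1{K_1+2}.
\]
These intervals have disjoint interiors and lie in the bounded interval $[\min J_c,\sup J_c]$. Since $\mathcal J$ is finite, the integral over this whole interval is at most $C\log(1/\ve)$. This proves (b).

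(c) Choose $\delta>0$ so that $\mathcal J$ has no element in $(\min J_c,\min J_c+\delta)$, and use $J_c[u^*]\le J_c[u^0]$. \qed

\subsection{Proof of Theorem~\ref{th:lqg}}\label{p:lqg}
In this proof, $\|\cdot\|$ is the norm of $L^2(0,T)$, and constants may depend on $F^0$.

\emph{Step 1: a priori bounds.} Let $F\in L^2(0,T)$ satisfy $j(F)\le j(F^0)$, and write $\Sigma=\Sigma^F\succ O$ and $\Pi=\Pi^F\succeq O$. The function $\chi:=\tr(F^\top RFZ\Sigma Z^\top)\ge0$ satisfies $\int_0^T\chi\,dt\le j(F^0)$. The Cauchy-Schwarz inequality gives
\[
2|\tr(BFZ\Sigma)|\le\tr(BR^{-1}B^\top\Sigma)+\chi,\qquad 2|\tr(BFZ)|\le\kappa^{-1}\tr(BR^{-1}B^\top\Sigma^{-1})+\kappa\chi .
\]
Therefore $\frac d{dt}\tr\Sigma\le C(1+\tr\Sigma)+\chi$, and by Assumption~\ref{as:lqg},
\[
\frac d{dt}\log\det\Sigma=2\tr A-2\tr(BFZ)+\tr(\sigma\sigma^\top\Sigma^{-1})\ge2\tr A-\kappa\chi .
\]
Moreover, $\frac d{dt}\tr(\Pi\Sigma)=\tr(\Pi\sigma\sigma^\top)-\tr(Q_F\Sigma)$ implies $\tr(\Pi(t)\Sigma(t))\le j(F)$. Together these give
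\begin{equation}\label{e:apriori}
C^{-1}I\preceq\Sigma^F\preceq CI,\qquad O\preceq\Pi^F\preceq CI .
\end{equation}

\emph{Step 2: existence and descent.} Put $\mathsf h(F;\Sigma,\Pi):=\tr(F^\top RFZ\Sigma Z^\top)-2\tr(F^\top B^\top\Pi\Sigma Z^\top)$. Its minimizer in $F$ is $\cK(\Sigma,\Pi)$. Integrating $\frac d{dt}\tr(\Pi^{F'}\Sigma^F)$ gives the analogue of \eqref{e:diff}:
\begin{equation}\label{e:difflqg}
j(F)-j(F')=\int_0^T\big(\mathsf h(F;\Sigma^F,\Pi^{F'})-\mathsf h(F';\Sigma^F,\Pi^{F'})\big)dt .
\end{equation}
Suppose that $j(F^k)\le j(F^0)$. A backward step is a differential equation for $\Pi$ whose right side is locally Lipschitz in $\Pi$, uniformly in $t$. Assume it has been solved on $[t_0,T]$. Let $\tilde F$ be the new gain on this interval and $F^k$ elsewhere. Then $\Pi=\Pi^{\tilde F}$ on $[t_0,T]$, and \eqref{e:difflqg} with $(F,F')=(F^k,\tilde F)$ gives $j(\tilde F)\le j(F^k)$. So \eqref{e:apriori} applies, and the solution extends to $[0,T]$. The forward step is treated in the same way on $[0,t_0]$, with $(F,F')=(\tilde F,F^k)$; here \eqref{e:apriori} keeps $\Sigma$ in a compact set of positive definite matrices.

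By \eqref{e:apriori}, the gains $F^k$ are uniformly bounded, and $\mathsf h$ is uniformly strongly convex in $F$. Equation \eqref{e:difflqg} also gives
\[
\nabla j(F)=2R\big(F-\cK(\Sigma^F,\Pi^F)\big)Z\Sigma^FZ^\top .
\]
By Gronwall's inequality, $F\mapsto(\Sigma^F,\Pi^F)$ is Lipschitz from bounded subsets of $L^2(0,T)$ to $C([0,T])$. Combining these facts with \eqref{e:fbsmlqg} yields
\begin{equation}\label{e:KL}
\|\nabla j(F^{k+1})\|^2\le C\|F^{k+1}-F^k\|^2\le C'\big(j(F^k)-j(F^{k+1})\big).
\end{equation}
The functions $\Sigma^{F^k}$ and $\Pi^{F^k}$ are bounded and equi-Lipschitz in $t$. By \eqref{e:fbsmlqg} and the Arzel\`a-Ascoli theorem, $(F^k)$ is relatively compact in $L^\infty(0,T)$. By \eqref{e:KL}, its limit points are critical points of $j$, all with the value $j_\infty:=\lim_k j(F^k)$.

\emph{Step 3: convergence.} We use the {\L}ojasiewicz-Simon inequality in the following form \cite[Theorem 1]{FM}. Let $j$ be a real analytic function on a Hilbert space, and let $F^*$ be a critical point at which the Hessian is Fredholm of index zero. Then there are $\nu\in(0,\frac12]$ and $C$ such that $|j(F)-j(F^*)|^{1-\nu}\le C\|\nabla j(F)\|$ near $F^*$.

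Our $j$ is analytic on $L^2(0,T)$, because the Peano-Baker series for \eqref{e:lyap} converges uniformly on bounded subsets of the complexified space. At a bounded gain, the derivatives of $F\mapsto\Sigma^F$ and $F\mapsto\Pi^F$ map $L^2(0,T)$ boundedly into $H^1(0,T)$, and hence compactly into $C([0,T])$. So the Hessian is the sum of the invertible operator $X\mapsto2RXZ\Sigma^FZ^\top$ and a compact operator. Thus the inequality holds near each limit point.

Put $E_k:=j(F^k)-j_\infty$. If some $E_k$ vanishes, the sequence is eventually constant by \eqref{e:KL}. Otherwise, a finite cover of the set of limit points and \eqref{e:KL} give $b\in(0,1)$ such that
\[
E_{k+1}^{1+b}\le C(E_k-E_{k+1})
\]
for large $k$. The rest is a standard computation; compare \cite{AB}. If $E_{k+1}\ge E_k/2$, then $E_{k+1}^{-b}-E_k^{-b}\ge b(E_k-E_{k+1})E_k^{-1-b}\ge b/(4C)$. If not, $E_{k+1}^{-b}-E_k^{-b}\ge(2^b-1)E_0^{-b}$. Hence $E_k=O(k^{-1/b})$. By \eqref{e:KL},
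\[
\sum_{k=m}^{2m-1}\|F^{k+1}-F^k\|\le C\sqrt{mE_m}=O(m^{-\beta}),\qquad\beta:=\frac{1-b}{2b}>0 .
\]
Summing over dyadic blocks shows that $F^k$ converges to some $F^*$, with $\|F^k-F^*\|=O(k^{-\beta})$. The Lipschitz bound of Step 2 and \eqref{e:fbsmlqg} give the uniform estimates.

If the Hessian at $F^*$ is invertible, Taylor's formula gives $E_{k+1}\le C\|\nabla j(F^{k+1})\|^2\le C'(E_k-E_{k+1})$ for large $k$. Then $E_k$ and $\|F^{k+1}-F^k\|$ decay geometrically. \qed

\subsection{Proof of Theorem~\ref{th:counter}}\label{p:counter}
Let $u,v\in\cU$ depend only on $t$. Direct substitution shows that
\[
w^v_0(t,s)=\mathrm e^{(1+t)/2}\,G\Big(x+\int_t^1v\Big)+\int_t^1f(v).
\]
Under $u$, the state $x_t$ is independent of $z_t$ and has the law $\mathcal N(\int_0^tu,(1+t)I)$. Put $\hat a(\theta):=\argmin_{a\in U}\{f(a)+\theta\cdot a\}$ and $\bar u:=\int_0^1u$. Then
\begin{equation}\label{e:exG}
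\Gamma_0(u,v)(t)=\hat a\Big(\nabla G\Big(\int_0^tu+\int_t^1v\Big)\Big),\qquad J_0[u]=\int_0^1f(u)dt+G(\bar u).
\end{equation}
The controls that depend only on $t$ form a closed convex set that is invariant under $\Gamma_0$. The fixed-point arguments of \ref{p:prop} apply within this set, so by uniqueness FBSM preserves it. On this set, both $\|\cdot\|$ and $\|\cdot\|_u$ are the norm of $L^2(0,1)$.

(b) We have $\nabla G(0)=\nabla f(0)=0$, so $0$ is an extremal and FBSM stays there. A constant control $m\ne0$ has $J_0[m]=-\ve|m|^2<J_0[0]$.

(a) Choose a constant $u^0=m^0\in U$ with $0<W(m^0)<\min_{|m|=1}W(m)$. Let $m^k:=\int_0^1u^k$, which is the mean of $x_T$ under $u^k$. Put
\[
E_k:=J_0[u^k],\qquad W_k:=\ve W(m^k),\qquad\delta_k:=\|u^k-u^{k-1}\| .
\]
By \eqref{e:descent}, $\delta_k^2\le4(E_{k-1}-E_k)$. In the formula \eqref{e:exG} for $u^k(t)$, the argument of $\nabla G$ is within $\delta_k$ of $m^k$. The map $\hat a\circ\nabla G$ is $2$-Lipschitz by \eqref{e:argmin}. So $u^k$ is within $2\delta_k$ of a constant, and $\|u^k-m^k\|^2\le4\delta_k^2$. Jensen's inequality and $\nabla^2f\preceq2I$ now give
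\begin{equation}\label{e:track}
W_k\le E_k\le W_k+\|u^k-m^k\|^2\le W_k+16(E_{k-1}-E_k).
\end{equation}

We show by induction that $0<W_k\le E_k\le2W_k$. For $k=0$ we have $E_0=W_0>0$. Assume the claim for $k-1$. Since $E_k\ge0$, we have $|m^k-m^{k-1}|\le\delta_k\le\sqrt{8W_{k-1}}$. The function $\sqrt{\ve W}$ has Lipschitz constant $O(\sqrt\ve)$ on $U$. Hence, if $\ve$ is below a threshold independent of $k$,
\begin{equation}\label{e:seg}
\tfrac{32}{33}W_{k-1}\le\ve W\le2W_{k-1}\quad\text{on the segment }[m^{k-1},m^k].
\end{equation}
In particular $W_k>0$, and \eqref{e:track} gives $17E_k\le W_k+32W_{k-1}\le34W_k$. This completes the induction.

Let $m(\lambda)$, $\lambda\ge0$, be the polygonal path with $m(k)=m^k$. By \eqref{e:seg}, it stays in $\{|m|>\frac12\}$. Let $\lambda\le\lambda'$, with integer parts $k\le k'$. Then
\begin{equation}\label{e:quasi}
\ve W(m(\lambda'))\le2W_{k'}\le2E_k\le4W_k\le5\ve W(m(\lambda)).
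\end{equation}

Suppose that $m^k\to m^\infty$. By Proposition~\ref{p:basic}, $(u^k)$ has a limit point that is an extremal. It depends only on $t$ and has mean $m^\infty$. By \eqref{e:exG} it is constant, so $m^\infty=\hat a(\nabla G(m^\infty))$. Since $\ve W(m^\infty)\le E_0=\ve W(m^0)$, the point $m^\infty$ is interior to $U$. Therefore $\ve\nabla W(m^\infty)=\nabla f(m^\infty)+\nabla G(m^\infty)=0$. For $|m|>\frac12$ we have $(\partial_\tau+\partial_\vartheta)\log W=-1$, so $W$ has no critical point there. Hence $|m^\infty|=\frac12$.

Along the path, therefore, $\tau\to\infty$, while a continuous choice of $\vartheta$ converges. For large $i$, let $\lambda_i<\lambda_i'$ be the first parameters at which $\tau-\vartheta$ equals $2\pi i+\frac\pi2$ and $2\pi i+\frac{3\pi}2$, respectively. By \eqref{e:W},
\[
\frac{W(m(\lambda_i'))}{W(m(\lambda_i))}\longrightarrow\mathrm e^{6-\pi}>5 .
\]
This contradicts \eqref{e:quasi}. So $(m^k)$ does not converge, and neither does $(u^k)$. \qed

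\end{document}
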